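# A Short Proof of Fast Densification for Minwise Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Densification fills the empty bins of a one permutation hashing (OPH) sketch of size $k$. [Mai et al., 2019] gave a routine that runs in $O(k\log k)$ expected time, has the locality sensitive hashing (LSH) property, and improves on the variance of [Shrivastava, 2017]. We give a short, self-contained proof of this theorem. With the hash functions fixed, each coordinate of the sketch is an ordinary minhash. With the permutation fixed, the two routines draw the same number of samples from the same population, one with replacement and the other in batches without replacement. The proof also gives the exact gap between the two variances and determines when it is zero.

## 1 INTRODUCTION

Sparse binary data, such as the words occurring in a document, can be stored as subsets of a large universe $U=[n]$. Two non-empty sets are commonly compared by their Jaccard similarity

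$$J=J(A,B)=\frac{|A\cap B|}{|A\cup B|}.$$

A random sketch $s(A)\in U^k$ has the *LSH property* if $\Pr(s(A)_i=s(B)_i)=J$ for all $A$, $B$ and $i$. The similarity can then be estimated without bias by

$$\frac1k\sum_{i\in[k]}\mathbb 1\big(s(A)_i=s(B)_i\big).\tag{1}$$

Minhash [Broder, 1997] builds such a sketch from $k$ random permutations. OPH [Li et al., 2012] uses only one, at the price of leaving some coordinates empty. Densification, introduced in [Shrivastava and Li, 2014a], restores the LSH property by copying values into those coordinates. Its variance was lowered in [Shrivastava and Li, 2014b] and again in [Shrivastava, 2017], whose routine needs $\Theta(k^2)$ expected time on the sparsest inputs. [Mai et al., 2019] improved both the time and the variance with Algorithm 1 below. We reprove their main theorem, with the cases of equality made explicit.

**Theorem 1.1.** *Let $D$ be Algorithm 1 and $D^*$ the routine of [Shrivastava, 2017]. For non-empty $A,B\subseteq U$, let $\tilde J$ and $\tilde J^*$ be the corresponding estimators (1).*

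*(a) On every input with a non-empty bin, $D$ runs in $O(k\log k)$ expected time.*

*(b) The sketches produced by $D$ have the LSH property.*

*(c) $\mathrm{Var}(\tilde J)\le\mathrm{Var}(\tilde J^*)$. The inequality is strict if and only if*

$$0<J<1,\qquad k\ge4,\qquad |A\cup B|\le n-2n/k.\tag{2}$$

### 1.1 OUR CONTRIBUTIONS

The algorithm and the theorem are due to [Mai et al., 2019], and theirs is the only earlier proof we know. It derives the LSH property from a notion of consistent densification, a case analysis over the bins of $A$ and $B$, and a lemma of [Li et al., 2012]. For the variance it follows [Shrivastava and Li, 2014b]. It expands the second moment into four sums, evaluates each, shows that the total increases with the probability that two empty bins copy the same bin, and then bounds that probability.

Our proof needs none of these steps. We compare the variances for each fixed permutation. The non-empty bins then contribute a constant, and the empty bins contribute a binomial variable under $D^*$ and a sum of hypergeometric variables under $D$.

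Several ingredients are borrowed. [Shrivastava, 2017] remarked that preventing repeated copies would lower the variance, and [Mai et al., 2019] observed that their routine prevents them within a round. Viewing a round as a sample without replacement, and conditioning on the bins filled in each round, are ideas from [Dahlgaard et al., 2017], who prove concentration for a different sketch. Passing to $A\cup B$ is the standard minhash argument [Broder, 1997, Ertl, 2017]. The running time is a coupon collector bound, as it is in the original proof.

### 1.2 PRELIMINARIES AND NOTATIONS

#### 1.2.1 One Permutation Hashing

Let $k\ge2$, and split $U$ into blocks $U_1,\dots,U_k$ of size $n/k$. Let $\pi$ be a uniformly random permutation of $U$. Bin $i$ of $OPH(A)$ holds $\min(\pi(A)\cap U_i)$, and is *empty* if this intersection is empty. For such a vector $v$, we write $N_v$ and $E_v$ for its sets of non-empty and empty bins, and put $m=|N_v|\ge1$.

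#### 1.2.2 Densification

Both routines leave the bins of $N_v$ unchanged and give each $i\in E_v$ the value of a *source* $f(i)\in N_v$. We abbreviate $D(OPH(A))$ to $D(A)$. As in [Mai et al., 2019], hash functions are fully random, independent of $\pi$, and shared by all inputs.

In $D^*$, each bin $i$ has its own sequence of independent uniform probes in $[k]$, and $f(i)$ is the first probe lying in $N_v$. The sources are therefore independent and uniform on $N_v$.

The routine $D$ works in rounds $\alpha=0,1,\dots$, using independent uniform values $h_\alpha(j)\in(0,k]$ for $j\in[k]$. In round $\alpha$, bin $j$ *lands on* bin $\lceil h_\alpha(j)\rceil$. Among the bins of a set $C$ of competitors that land on $i$, the one with the least hash value *wins* $i$.

**Algorithm 1** ([Mai et al., 2019])

```
for α = 0, 1, ... until no bin is empty:
    for each j in N_v:
        if j wins a still empty bin i in round α:
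            copy v_j into bin i
```

The original paper can be read with two choices of $C$, and we treat both.

- Its definition takes $C=[k]$. The bin won by $j$, there called $g_\alpha(j)$, does not depend on the input, and looking it up counts as one step.
- Its probability calculations correspond to $C=N_v$. The winners of a round are then found from $m$ evaluations of $h_\alpha$, by keeping a running minimum for each bin hit.

In either case a round costs $O(m)$.

With probability one there are no ties and, for all $i$ and $j$, bin $i$ eventually probes $j$, and in some round $j$ alone lands on $i$. We assume this throughout, so both routines terminate.

#### 1.2.3 Sampling Without Replacement

Draw $r$ times from $m$ items, of which a fraction $q$ are good. With replacement, the number of good draws has mean $rq$ and variance $rq(1-q)$. Without replacement the mean is the same, but the indicators of two different draws have covariance $q\frac{mq-1}{m-1}-q^2=-\frac{q(1-q)}{m-1}$. The variance is then

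$$rq(1-q)-r(r-1)\frac{q(1-q)}{m-1}.\tag{3}$$

If $m=1$, then $q\in\{0,1\}$, and we read $\frac{q(1-q)}{m-1}$ as $0$.

## 2 TWO VIEWS OF DENSIFICATION

We describe the output first with the hash functions held fixed, and then with the input held fixed.

### 2.1 FIXED HASH FUNCTIONS

**Lemma 2.1.** *For every bin $i$,*

$$D(A)_i=D(B)_i\iff D(A\cup B)_i\in\pi(A\cap B).$$

*The same holds for $D^*$.*

*Proof.* Bin $i$ takes its value from the first non-empty bin in a list that does not depend on the input. The list starts with $i$. For $D^*$ it continues with the probes of $i$. For $D$ it continues with the bins landing on $i$, sorted by round and then by hash value, where for $C=[k]$ we keep only the first of each round.

Replace each bin $j$ in the list by the elements of $U_j$ in increasing order. The output for any non-empty set $S$ is now the first entry that lies in $\pi(S)$. Let $x$ be the output for $A\cup B$. If $x$ lies in both $\pi(A)$ and $\pi(B)$, it is the output for both sets. Otherwise it is the output for exactly one of them. ■

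### 2.2 FIXED INPUT

Let $F_\alpha$ be the set of bins that $D$ fills in round $\alpha$. We call $(F_0,F_1,\dots)$ the *schedule*. The next lemma says that the rounds are independent samples without replacement.

**Lemma 2.2.** *Fix $v$. Conditioned on the schedule, the restrictions $f|_{F_\alpha}$ are independent, uniformly random injections into $N_v$.*

*Proof.* A bin lands in only one place per round, so each restriction is injective. Take any permutations $\rho_0,\rho_1,\dots$ of $N_v$, and for each $\alpha$ and $j\in N_v$ hand the hash value $h_\alpha(j)$ to bin $\rho_\alpha(j)$. This preserves the distribution of the hash functions, leaves the schedule unchanged, and replaces $f|_{F_\alpha}$ by $\rho_\alpha\circ f|_{F_\alpha}$. For a given schedule, any sequence of injections can be turned into any other in this way. Hence all of them are equally likely. ■

## 3 PROOF OF THE MAIN THEOREM

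Parts (a), (b) and (c) of Theorem 1.1 are Lemmas 3.1, 3.2 and 3.3, respectively.

### 3.1 RUNNING TIME

**Lemma 3.1.** *For every $v$ with $m\ge1$, the expected running time of $D$ is $O(k\log k)$.*

*Proof.* In any round, some bin of $[k]$ lands on $i$ with probability $1-(1-1/k)^k\ge1/2$. Given this, by symmetry, the one with the least hash value belongs to $N_v$ with probability $m/k$. So each round fills a given empty bin with probability at least $\delta=m/(2k)$, whatever happened earlier.

By a union bound, the number $R$ of rounds satisfies $\Pr(R>t)\le k(1-\delta)^t$. With $t_0=\lceil(\ln k)/\delta\rceil$,

$$\mathrm E[R]\le t_0+\sum_{t\ge t_0}k(1-\delta)^t\le t_0+\frac1\delta=O\Big(\frac km\log k\Big).$$

Initialization costs $O(k)$ and each round costs $O(m)$. ■

### 3.2 LSH PROPERTY

**Lemma 3.2.** *For every bin $i$, $\Pr\big(D(A)_i=D(B)_i\big)=J$.*

*Proof.* Condition on the hash functions and on the set $\pi(A\cup B)$. These determine the element $x=D(A\cup B)_i$ of that set, while $\pi^{-1}(x)$ remains uniform on $A\cup B$. So $x\in\pi(A\cap B)$ with probability $J$, and Lemma 2.1 finishes the proof. ■

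### 3.3 VARIANCE

Run both routines on $v=OPH(A\cup B)$. Call a bin $j\in N_v$ *good* if $v_j\in\pi(A\cap B)$, and let $q$ be the fraction of the $m$ non-empty bins that are good. Both $m$ and $q$ depend only on $\pi$. Let $P=\sum_\alpha|F_\alpha|(|F_\alpha|-1)$ be the number of ordered pairs of distinct bins that $D$ fills in the same round.

**Lemma 3.3.** *We have*

$$\mathrm{Var}(\tilde J^*)-\mathrm{Var}(\tilde J)=\frac1{k^2}\,\mathrm E\left[P\,\frac{q(1-q)}{m-1}\right]\ge0,\tag{4}$$

*and the gap is positive exactly when (2) holds.*

*Proof.* Condition on $\pi$ and, for $D$, also on the schedule. By Lemma 2.1, each estimator equals $(mq+G)/k$, where $G$ is the number of empty bins whose source is good.

Under $D^*$, the sources are $k-m$ draws from $N_v$ with replacement. Under $D$, by Lemma 2.2, they are independent samples without replacement whose sizes $|F_\alpha|$ add up to $k-m$. So both estimators have conditional mean $q$. Summing (3) over the rounds shows that the conditional variance of $G$ is smaller under $D$ by $P\frac{q(1-q)}{m-1}$. By the law of total variance, the variance of each estimator is $\mathrm{Var}(q)$ plus its expected conditional variance. Subtracting gives (4).

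Whenever $v$ has two non-empty bins and two empty bins, round $0$ fills two bins with positive probability. So the gap is positive if and only if some $\pi$ gives $0<q<1$ and leaves at least two bins empty. Such a $\pi$ has a good bin, a non-empty bin that is not good, and two empty bins, which forces (2). Conversely, under (2), let $\pi$ send an element of $A\cap B$ to $\min U_1$, an element of $(A\cup B)\setminus(A\cap B)$ to $\min U_2$, and the rest of $A\cup B$ into $U_1\cup\dots\cup U_{k-2}$. Then $0<q<1$ and the last two bins are empty. ■

## 4 DISCUSSION

The proof of (4) does not use the distribution of $\pi$, so the comparison holds for each permutation separately. It also extends beyond the variance. Theorem 4 of [Hoeffding, 1963] states that $\mathrm E\,\phi(X)\le\mathrm E\,\phi(Y)$ for every continuous convex $\phi$, where $X$ and $Y$ are sums of $r$ draws from a finite population of reals, made without and with replacement respectively. Applying it one round at a time, under the conditioning of Lemma 3.3, gives $\mathrm E\,\phi(\tilde J)\le\mathrm E\,\phi(\tilde J^*)$ for every convex $\phi:\mathbb R\to\mathbb R$.

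We never needed the probability $p$ that two empty bins share a source. Lemma 3.3 of [Mai et al., 2019] gives it as $(1-1/k)^{m-1}/m$, and this value needs a correction. By Lemma 2.2 above, $p$ is $1/m$ times the probability that the two bins are filled in different rounds. Take $k=4$, $m=2$ and $C=N_v$. A round hits both empty bins with probability $1/8$ and at least one with probability $3/4$. Thus $p=\frac12(1-\frac16)=\frac5{12}$, whereas the formula gives $\frac38$. For $C=[k]$ the same calculation gives $\frac{83}{188}$. The inequality $p<1/m$, which is what the original comparison relies on, does hold for all $m\ge2$.
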